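\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,natbib,geometry,url}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\FG}{\mathbb{G}}
\newcommand{\fG}{\mathscr{G}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bzero}{\bar{\mathbf{0}}}
\newcommand{\bmu}{\boldsymbol{\mu}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Continuous-time causal identification from one Taylor expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent When a treatment varies continuously in time, its effect can be studied through moment conditions that pair the untreated outcome with the unpredictable part of the treatment. Sun and Crawford established such conditions for special semimartingale treatments. Their proof cites the It\^o isometry for arbitrary local martingales and unbounded predictable integrands, and that citation carries all of the analytic work. In this paper, we prove their main theorem directly, under the same hypotheses, in about a page. We expand the characteristic function of a finite martingale sum and obtain an inequality that survives limits in probability. The moment conditions are read off at the origin. The argument uses no isometry, maximal inequality, integration by parts, or decomposition of local martingales, and it never needs to show that a stochastic integral is a local martingale.
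\end{abstract}

\section{Introduction}

In an observational study, a treatment such as a drug dose may respond at every instant to covariates that earlier treatment has changed. One way to handle this feedback is to subtract the part of the treatment that the recorded history predicts. Without unmeasured confounding, the remainder is uncorrelated with the outcome that would have occurred without treatment. This gives equations for the causal parameter.

Several versions of this martingale approach are available. \citet{lok} derives estimating equations from the counting process of treatment changes, while \citet{roysland} and \citet{ryalen} study weighting for point process treatments. \citet[Theorem~1]{sun} allow any special semimartingale treatment. They check that their integrand is predictable and then cite the It\^o isometry to conclude that its integral has mean zero. Their theorem is in fact equivalent to the general form of this zero-mean statement (Section~\ref{sec:eg2}). A complete proof must therefore supply what the citation supplies.

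The existing routes to that statement go through the martingale theory of the integral. One decomposes the integrator, as in the streamlined program of \citet{sokol}. Another uses Davis's inequalities, which \citet{bs} prove by elementary means. The shortest that we know, found in the notes of \citet{lowther}, shows that integration preserves local martingales and then integrates by parts; see \citet{ddp} for a related limit argument.

In this paper, we work with the characteristic function of the integral at a single time. The expansion we use is familiar from martingale central limit theory \citep{billingsley,brown}. From \citet{mcleish} we take the device of stopping when the sum of squares crosses a level and bounding the overshoot by the largest increment. Controlling a last jump by an integrable supremum is also standard, and the predictability step is Sun and Crawford's. Our contribution is to show that these devices prove the whole theorem with no stochastic calculus. We have not seen this derivation elsewhere.

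\subsection{Setting and notation}

We follow the notation of \citet{sun}. On a complete probability space, we observe a treatment $W$ in $\R^q$ and a process $X=(Y,Z)$ in $\R^p$ over $[0,T]$. Here $Y$ is a real outcome and $Z$ collects the covariates. A bar denotes a trajectory, $X^{\bar w}$ is the potential process under the deterministic plan $\bar w$, and $\bzero$ is the zero plan.

The factual filtration $\FF$ is generated by $(W,X)$. The counterfactual filtration $\FG=(\fG_t)$ adds the entire trajectory of $Y^{\bzero}$ at time zero. We take both to be complete and right-continuous, since this augmentation preserves c\`adl\`ag local martingales and predictable processes. Processes are frozen after $T$, and localizing times increase to infinity.

\subsection{Informal motivation}

A finite sum $S$ of martingale differences has mean zero. A stochastic integral is obtained from such sums by limits in probability, which need not preserve means. They do preserve $\E e^{\ii\lambda S}$. Moreover, a bound
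\[
|\E e^{\ii\lambda S}-1|\le v\lambda^2/2,\qquad \lambda\in\R,
\]
with $v<\infty$ forces $\E S=0$, because it leaves no room for a linear term. Taylor's formula gives this bound for a finite sum, with $v$ the expected sum of squared increments. That expectation may be infinite, so we cap the sum of squares before taking limits and remove the cap afterwards.

\subsection{More setting and notation}
\label{sec:more}

Fix $t\in(0,T]$ and a real c\`adl\`ag $\FG$-local martingale $M$ with $M_0=0$. An \emph{elementary} process has the form $K=\sum_{k=1}^n\xi_k\one_{(t_{k-1},t_k]}$, where $0=t_0<\dots<t_n=t$ are deterministic and $\xi_k$ is bounded and $\fG_{t_{k-1}}$-measurable. These processes generate the predictable $\sigma$-field on $\Omega\times(0,t]$. For predictable $K$, write
\[
I(K)=\int_0^tK_s\dd M_s,\qquad Q(K)=\int_0^tK_s^2\dd[M]_s .
\]
We use only the properties that define these objects.
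\begin{itemize}
\item[(D1)] The quadratic variation $[M]$ is a finite increasing c\`adl\`ag process. As the mesh tends to zero, $\sum_k(M_{t_k\wedge s}-M_{t_{k-1}\wedge s})^2\to[M]_s$ uniformly in $s\le t$, in probability \citep[Theorem~I.4.47]{js}.
\item[(D2)] On bounded predictable processes, $I$ is the linear map that equals $\sum_k\xi_k(M_{t_k}-M_{t_{k-1}})$ for elementary $K$ and takes uniformly bounded pointwise convergence to convergence in probability \citep[Theorem~I.4.31]{js}.
\item[(D3)] For unbounded $K$, the integral is the limit in probability of $I(K^{(n)})$, where $K^{(n)}=K\one\{|K|\le n\}$.
\end{itemize}
These properties hold for any semimartingale, including $M_s=s$, so they do not contain the zero-mean conclusion. We will prove that the limit in (D3) exists in our case. Appendix~\ref{app:construct} shows that our estimate also yields the existence of the map in (D2).

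We use the monotone class theorem in the following standard form, recalled in Appendix~\ref{app:mc}.
\begin{itemize}
\item[(MC)] Among predictable processes bounded by a constant $c$, a property that holds for the elementary ones and is preserved by pointwise limits of sequences holds for all.
\end{itemize}

\section{Examples}

Two examples show what a proof at full strength has to cover. Neither is used in the proof.

\subsection{Example 1: A heavy-tailed treatment}

Let $B$ be a Brownian motion and $J$ an independent compound Poisson process whose jumps are symmetric and integrable, with infinite variance. Let $C\subset[0,T]$ be closed and nowhere dense, with Lebesgue measure $|C|>0$. Take $t=T$, let $X\equiv0$ under every plan, and put
\[
W_s=M_s=B_s+\int_0^s\one\{u\notin C\}\dd J_u,\qquad H_s=\one\{s\in C\}.
\]
Then $Q(H)=|C|$, so Theorem~\ref{thm:main} below applies. But every interval meets the complement of $C$ in positive measure. By independence of increments, $\E Q(H-K)=\infty$ for every elementary $K$ that is not almost surely zero. Thus It\^o's classical argument, which approximates $H$ by elementary processes in the norm $(\E Q)^{1/2}$, does not prove the theorem.

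\subsection{Example 2: An arbitrary integrand}
\label{sec:eg2}

A single covariate can encode any predictable process. The assumptions and the process $H$ in the next statement are defined in Sections~\ref{sec:assump} and~\ref{sec:results}. The proof is in Appendix~\ref{app:encode}.

\begin{prop}[Generality of the model]
\label{prop:encode}
Let $M\not\equiv0$ be a c\`adl\`ag local martingale with $M_0=0$, and let $K$ be predictable, in any complete right-continuous filtration. There are a data generating process satisfying Assumptions \ref{as:setting}--\ref{as:ctp} and a Borel function $h$ for which $M^W=M$, $A^W=0$, and $H(\gamma_0)=K$ on $(0,T]$.
\end{prop}

\section{Definition of identification}

Let $\mathcal M$ be a class of data generating processes (DGPs). For $m\in\mathcal M$, let $\Phi(m)$ be the observable information and $\Psi(m)$ the target parameter.

\begin{defn}[\citealp{sun}]
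\label{def:id}
A function $g$ is an \emph{identification strategy} if $g(\Phi(m),\Psi(m))=0$ for every $m\in\mathcal M$.
\end{defn}

Other parameter values may also be zeros of $g$, so the definition includes partial identification.

\section{Identification assumptions}
\label{sec:assump}

The model $\mathcal M$ is specified by the five assumptions of \citet{sun}.

\begin{assum}[Setting]
\label{as:setting}
The observed processes, the plans and the potential processes are c\`adl\`ag. Also $W=W_0+M^W+A^W$, where $M^W$ is an $\FF$-local martingale, $A^W$ is $\FF$-predictable with finite variation, and both start at zero.
\end{assum}

\begin{assum}[No Information Drift]
\label{as:nid}
This decomposition is also canonical in $\FG$. That is, $M^W$ is a $\FG$-local martingale.
\end{assum}

\begin{assum}[Continuous-Time Consistency]
\label{as:ctc}
For every plan, $X_0^{\bar w}=X_0$, and $X^{\bar w}=X$ on $[0,t]$ whenever $W=w$ on $[0,t]$.
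\end{assum}

\begin{assum}[Causal Structural Model]
\label{as:csm}
The effect $Y_t^{\bar w}-Y_t^{\bzero}$ is $\FF$-adapted and equals $\tau_t(\bar w;\gamma_0)$, where the family $\tau$ is known and $\gamma_0\in\Gamma$ is the causal parameter.
\end{assum}

\begin{assum}[Continuous-Time Positivity A]
\label{as:ctp}
$M^W$ does not vanish identically.
\end{assum}

\section{Identification results}
\label{sec:results}

For arbitrary real Borel functions $h^1,\dots,h^d$, define
\[
H_s^i(\gamma)=h^i\bigl(Y_T-\tau_T(\bar W_T;\gamma),\,W_{s-},\,X_{s-},\,s\bigr).
\]

\begin{thm}[Main; \citealp{sun}]
\label{thm:main}
Let Assumptions \ref{as:setting}--\ref{as:ctp} hold, and suppose that
\begin{itemize}
\item[(a)] the $\FF$-compensator $A^W$ is explicitly computable;
\item[(b)] $\E\int_0^TH_s^i(\gamma_0)^2\dd[M^{W^j}]_s<\infty$ for all $i\le d$ and $j\le q$.
\end{itemize}
With It\^o integrals taken in $\FG$, put
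\[
\bmu(t;\gamma)=\Bigl(\E\int_0^tH_s^i(\gamma)\dd M_s^{W^j}\Bigr)_{i\le d,\,j\le q},
\]
and stack its entries in a vector $\tilde\bmu(t;\gamma)$. Then $\bmu(t;\gamma_0)$ exists and is zero for every $t\in[0,T]$. For every positive-definite $dq\times dq$ matrix $V$,
\[
g(\Phi(m_0),\gamma)=\int_0^T\tilde\bmu(t;\gamma)^\top V\tilde\bmu(t;\gamma)\dd t,\qquad m_0\in\mathcal M,
\]
is an identification strategy for $\gamma_0$.
\end{thm}

\begin{remark}
Condition (a) makes $M^W$ computable, and Assumption~\ref{as:ctp} excludes a degenerate case. Neither is needed for the moments to vanish.
\end{remark}

\begin{remark}
For $\gamma\ne\gamma_0$, the integrand need not be $\FG$-predictable. Definition~\ref{def:id} concerns only the true parameter, so $g$ may be given any value where its formula is undefined.
\end{remark}

Step (1) below is the causal part of the argument. Steps (2)--(4) replace the It\^o isometry.

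\begin{proof}[Proof of Theorem~\ref{thm:main}]
(1) \emph{Reduction.} Fix $i$, $j$ and $t>0$; the case $t=0$ is trivial. By Assumption~\ref{as:nid}, $M=M^{W^j}$ is a $\FG$-local martingale. By Assumptions~\ref{as:ctc} and~\ref{as:csm}, $Y_T-\tau_T(\bar W_T;\gamma_0)=Y_T^{\bzero}$, which is $\fG_0$-measurable. Thus $H^i(\gamma_0)$ is a Borel function of left-continuous $\FG$-adapted processes, and is predictable. By (b), it suffices to show that $I(K)$ exists and has mean zero for every predictable $K$ with $\E Q(K)<\infty$.

\medskip
(2) \emph{Finite sums.} Let $x_1,\dots,x_n$ be martingale differences with $|x_k|\le D$, where $D$ is an integrable random variable. Put $S_k=\sum_{l\le k}x_l$ and $R_k=\sum_{l\le k}x_l^2$, with $S_0=R_0=0$. For $b>0$, the sum
\[
L=\sum_{k=1}^n\one\{R_{k-1}<b\}\,\ii e^{\ii S_{k-1}}x_k
\]
has mean zero, since the coefficient of $x_k$ is bounded and known at time $k-1$. Taylor's formula gives
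\[
|e^{\ii S_k}-e^{\ii S_{k-1}}-\ii e^{\ii S_{k-1}}x_k|\le x_k^2/2.
\]
If $R_n<b$, summing over $k$ gives $|e^{\ii S_n}-1-L|\le R_n/2$. Otherwise, sum up to the last index $r$ with $R_r<b$. Exactly one term of $L$ is left over, so
\[
|e^{\ii S_n}-1-L|\le R_r/2+|e^{\ii S_n}-e^{\ii S_r}|+|x_{r+1}|\le b/2+2+D.
\]
Taking expectations,
\begin{equation}
\label{eq:finite}
|\E e^{\ii S_n}-1|\le\tfrac12\E[R_n\wedge b]+\E\bigl[(2+D)\one\{R_n\ge b\}\bigr].
\end{equation}

\medskip
(3) \emph{Bounded integrands.} Let $(\rho_\ell)$ localize $M$, and put $\sigma_\ell=\rho_\ell\wedge\inf\{s:|M_s|>\ell\}$, so that $\sigma_\ell\uparrow\infty$. Fix $c>0$ and $\sigma=\sigma_\ell$. By optional stopping, $M_{\cdot\wedge\sigma}$ is a martingale, and hence
\[
D:=2c\sup_{s\le t}|M_{s\wedge\sigma}|\le2c\,(\ell+|M_{t\wedge\sigma}|)
\]
is integrable.

For elementary $K$ with $|K|\le c$, apply \eqref{eq:finite} to $x_k=\xi_k(M_{t_k\wedge\sigma}-M_{t_{k-1}\wedge\sigma})$, and refine the partition so that its mesh tends to zero. The sum $S_n$ does not change, and it equals $I(K)$ on $\{\sigma\ge t\}$. By (D1), applied at the original partition points stopped at $\sigma$,
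\[
R_n\longrightarrow\int_0^{t\wedge\sigma}K_s^2\dd[M]_s\le Q(K)\le c^2[M]_t
\]
in probability, and so almost surely along a subsequence. The reverse Fatou lemma, with majorant $b/2+2+D$, gives
\begin{equation}
\label{eq:capped}
|\E e^{\ii I(K)}-1|\le\tfrac12\E[Q(K)\wedge b]
+\E\bigl[(2+D)\one\{c^2[M]_t\ge b\}\bigr]+2\Prob(\sigma<t).
\end{equation}

The last two terms do not depend on $K$. The other two are continuous under pointwise convergence of predictable processes bounded by $c$, by (D2) and ordinary dominated convergence. By (MC), \eqref{eq:capped} holds for all such processes. Letting $b\to\infty$ and then $\ell\to\infty$, we obtain
\begin{equation}
\label{eq:key}
|\E e^{\ii I(K)}-1|\le\tfrac12\E Q(K)\qquad\text{for every bounded predictable }K.
\end{equation}

\medskip
(4) \emph{Moments.} Let $K$ be bounded and predictable with $\E Q(K)<\infty$, and put $\varphi(\lambda)=\E e^{\ii\lambda I(K)}$. Applied to $\lambda K$, \eqref{eq:key} reads $|\varphi(\lambda)-1|\le\lambda^2\,\E Q(K)/2$. By Fatou's lemma,
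\begin{equation}
\label{eq:second}
\E[I(K)^2]\le\liminf_{\lambda\to0}\frac{2\,\E[1-\cos(\lambda I(K))]}{\lambda^2}\le\E Q(K).
\end{equation}
So $I(K)$ is integrable, and $\ii\,\E I(K)=\varphi'(0)=0$.

For unbounded $K$ with $\E Q(K)<\infty$, dominated convergence gives $\E Q(K^{(n)}-K^{(n')})\to0$ as $n,n'\to\infty$. By \eqref{eq:second}, the centered variables $I(K^{(n)})$ converge in $L^2$. Their limit $I(K)$ therefore exists and has mean zero. Hence $\bmu(t;\gamma_0)=0$ for all $t$, and $g(\Phi(m_0),\gamma_0)=0$.
\end{proof}

\begin{remark}
The last $L^2$ estimate is uniform in $t\le T$, and remains valid when $K^{(n)}-K^{(n')}$ is multiplied by any predictable process bounded by one. The truncated integrals are thus Cauchy in the semimartingale topology, so $K$ is also $M$-integrable in the usual sense of \citet{cms}.
\end{remark}

\section{Discussion}

We have derived the moment conditions of \citet{sun} from one inequality for finite sums. The functions $h^i$ remain arbitrary Borel functions, and the treatment noise need not be continuous or locally square integrable. The proof printed by Sun and Crawford takes fewer lines, but by Proposition~\ref{prop:encode} it cites a result that contains the entire theorem. The relevant comparison is with proofs of that result.

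The shortest such proof known to us has four stages. It shows that $N=\int K\dd M$ is a local martingale for locally bounded $K$. It establishes the calculus rules $N^2=2\int N_-\dd N+[N]$ and $[N]=\int K^2\dd[M]$. It applies the first stage again to $N^2-[N]$ and localizes to bound $N$ in $L^2$. Finally, it truncates an unbounded integrand. Of these stages we retain only the last. The other routes require either compensators and the decomposition of local martingales, or Davis's inequalities, whose pathwise proof in \citet{bs} rests on a case analysis of two auxiliary functions of three variables. Our only pointwise estimate is $|e^{\ii x}-1-\ii x|\le x^2/2$. The saving comes from using a bounded test function: the integral is never stopped, and its paths are never examined.

We do not reprove the existence of quadratic variation, which is needed even to state condition (b). Apart from optional stopping, it is the only substantial result of continuous-time martingale theory on which the argument depends. We also obtain only the inequality \eqref{eq:second}, rather than equality. The identification theorem requires no more.

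\appendix
\section{Proofs}

\subsection{Proof of (MC)}
\label{app:mc}

The sets with elementary indicators form an algebra that generates the predictable $\sigma$-field. Fix real numbers $a_1,\dots,a_r$, and consider $(-c)\vee(\sum_la_l\one_{A_l})\wedge c$. This process has the property when every $A_l$ is in the algebra. Apply the monotone class theorem for sets to $A_1,\dots,A_r$ in turn. The property then holds for all predictable $A_1,\dots,A_r$. Every predictable process bounded by $c$ is a pointwise limit of processes of this form. \qed

\subsection{Existence of the map in (D2)}
\label{app:construct}

This subsection is needed only by a reader who does not wish to take the integral as given. For elementary $K$, the proof of \eqref{eq:capped} used only finite sums and (D1). Suppose that $K_n$ are elementary and uniformly bounded, with $Q(K_n)\to0$ in probability. Apply \eqref{eq:capped} to $\lambda K_n$, and let $n$, $b$ and $\ell$ tend to infinity in that order. Then $\E e^{\ii\lambda I(K_n)}\to1$ for every $\lambda$, so $I(K_n)\to0$ in probability.

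Every predictable $K$ bounded by $c$ admits elementary $K_n$ bounded by $c$ with $Q(K-K_n)\to0$ in probability. Indeed, $Q^{1/2}$ is a seminorm on each path, so dominated convergence and a diagonal choice show that this property passes to pointwise limits; now use (MC). By the preceding paragraph, $I(K_n)$ is Cauchy in probability, and its limit is the same for all uniformly bounded approximating sequences. Call the limit $I(K)$. This extension is linear.

If $K_n\to K$ pointwise, all predictable and bounded by $c$, choose elementary $K_n'$ bounded by $c$ such that $Q(K_n-K_n')$ and $I(K_n)-I(K_n')$ tend to zero in probability. Then $K_n'$ approximates $K$, so $I(K_n)\to I(K)$ in probability. Uniqueness follows from (MC). \qed

\subsection{Proof of Proposition~\ref{prop:encode}}
\label{app:encode}

Let $(\mathscr H_s)$ be the given filtration, and let $(\rho_\ell)$ localize $M$. On $(0,T]$, the process $K$ is measurable with respect to the $\sigma$-field generated by countably many rectangles $B_k\times(s_k,T]$ with $B_k\in\mathscr H_{s_k}$. Include among the pairs $(B_k,s_k)$ all pairs $(\{\rho_\ell\le s\},s)$ with $s\in[0,T]$ rational or $s=T$. Put
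\[
Z_s=\sum_{k\ge1}3^{-k}\one_{B_k}\one\{s\ge s_k\}.
\]
The series converges uniformly, so $Z$ is c\`adl\`ag and adapted. The ternary digits of $Z_{s-}$ are the indicators of the rectangles. Hence $K_s=h(Z_{s-})$ for a Borel function $h$.

Take $W=M$ and $\tau\equiv0$, with $Y^{\bar w}=Y\equiv0$ and $Z^{\bar w}=Z$ for every plan. Then $\FG=\FF$ is a subfiltration of $(\mathscr H_s)$, and the digits of $Z$ make each $\rho_\ell$ an $\FF$-stopping time. So $M$ is an $\FF$-local martingale, $A^W=0$, and Assumptions~\ref{as:setting}--\ref{as:ctp} hold. When $\E Q(K)<\infty$, the integral of $K$ is the same in both filtrations, by uniqueness in (D2) and by (D3). \qed

\end{document}
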